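# Coalitional FL Beyond Label Skew: Optimal Balancing Exponents for Convex Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—Coalitional federated learning (FL) groups devices whose label histograms complement each other. We determine how much such grouping can achieve when data may differ in any way. We assume convex, Lipschitz, bounded local losses on the unit ball of $\mathbb R^d$, equal dataset sizes, and a population size divisible by the coalition size $\ell$. For $d\ge4$, every population can be partitioned so that the loss of every coalition is uniformly within $O(\sqrt d\,\ell^{-1/2-3/(2d)})$ of the global loss. For each fixed $d\ge4$ this order in $\ell$ is optimal. The optimal order is $1/\ell$ for $d\le2$, and $1/\ell$ up to a logarithm for $d=3$. A possibly different partition guarantees that every minimizer of every coalition's loss has accuracy loss $O(d/\ell)$, which is optimal for $\ell\ge d$. Selfish devices also attain the first rate: if payoffs decrease with the distance to the global loss and the server selects at most the best third of the coalitions, then the selected coalitions attain it in every core stable partition. With reweighting, the exponent $1/2+3/(2d)$ is attainable and optimal in every dimension. This extends the optimal zonoid approximation theorem of Matoušek and Siegel from sums of segments to Minkowski sums of arbitrary convex bodies.**

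***Index Terms*—Coalition formation, data heterogeneity, discrepancy, federated learning, Minkowski sums.**

## I. Introduction

### A. Background and Motivations

Zhang, Ma, Mao, and Chen [1] proposed coalitional FL, in which devices with complementary data train together and appear to the server as one participant. Coalitions must stay small, because privacy loss grows with their size. The quality of a coalition is its group earth mover's distance (GEMD), the $\ell_1$ distance between its label histogram and that of the population.

The GEMD is adequate when devices differ only in label frequencies, since all local losses are then mixtures of the same few class losses. Devices can also differ in sensors, environments, and labeling habits. In that case a coalition with zero GEMD can have a very different loss from the population, and all local losses can be linearly independent. Random grouping still reduces the difference at the sampling rate $\ell^{-1/2}$. It is unclear whether complementary devices need exist at all.

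*Key Question 1: Under arbitrary data heterogeneity, how closely can coalitions of $\ell$ devices reproduce the global loss?*

The server may only need a good final model. This is a weaker requirement, and it may allow much smaller coalitions.

*Key Question 2: What accuracy can coalitions of $\ell$ devices guarantee, whichever of them the server selects?*

Finally, devices choose their own partners, and the server chooses whom to train with.

*Key Question 3: Can selfish devices and a selecting server reach the best possible balance?*

### B. Contributions

We answer these questions for convex Lipschitz losses (Assumption 1). The partition results assume equal dataset sizes and $\ell\mid K$, where $K$ is the number of devices. None of the upper bounds depends on $K$. Throughout, let
$$\gamma=\frac12+\frac3{2d}.$$

- *Optimal Balancing Exponent:* For fixed $d\ne3$, the best worst-case distance between coalition losses and the global loss has order $\ell^{-\min\{1,\gamma\}}$. For $d=3$ our bounds differ by a logarithm (Theorems 1 and 2).
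- *Optimal Accuracy Loss:* The best worst-case accuracy loss of coalition minimizers is $\Theta(\min\{1,d/\ell\})$, with absolute constants. This yields a bound for federated averaging under any selection rule and any number of local steps (Theorem 3 and Corollary 1).
- *Coalition Formation Game:* With fixed coalition size, payoffs based on loss distance, and at most a third of the coalitions selected, the selected coalitions in every core stable partition satisfy twice the bound of Theorem 1 (Theorem 4).
- *Weighted Selection and Minkowski Sums:* In every dimension, $\ell$ reweighted devices attain the optimal order $\ell^{-\gamma}$. The same order follows for approximating any Minkowski sum in $\mathbb R^{d+1}$ by $\ell$ rescaled summands (Theorem 5 and Corollary 2).

Section II reviews related work. Section III gives the model and the main technical tool. Sections IV, V, and VI treat planned coalitions, selfish coalitions, and the server's selection. Section VII concludes, and the appendices contain all proofs.

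## II. Related Work

### A. Coalitions in FL With Heterogeneous Data

Zhao et al. [2] relate label skew to the divergence of model weights, and [1] builds on that analysis. Bellet et al. [3] form cliques with balanced labels. Wang et al. [4] analyze random grouping in hierarchical SGD. Recent convergence bounds for local SGD take the level of heterogeneity as given [5], and Hasan [6] studies stability and welfare in clustered FL. We ask how far grouping can reduce heterogeneity when there is no label structure.

### B. Sparse Approximation of Sums of Convex Functions

The closest results concern zonoids, which are limits of sums of segments. Bourgain, Lindenstrauss, and Milman [7] show that $\ell$ segments cannot approximate the ball of $\mathbb R^{d+1}$ to better than order $\ell^{-\gamma}$. Matoušek [8] attains this order for all zonoids when $d\ge4$, and Siegel [9] closes the logarithmic gap for $d=2,3$. These results concern sums of the functions $|\langle a,w\rangle|$ and use the combinatorics of hyperplanes. The coresets of [10], [11] also need losses of a special form, such as functions of an inner product. For sums of arbitrary norms, Jambulapati et al. [12] obtain the rate $\ell^{-1/2}$, up to logarithms and factors depending on the dimension.

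To our knowledge, the exponent $\gamma$ was not known for general convex summands. Like [8], [9], we use partial coloring and chaining. The new ingredient is Lemma 1, which replaces hyperplane arguments by the monotonicity of subgradients.

### C. Sampling in Convex Optimization

Carmon, Livni, and Yehudayoff [13] show that minimizers of $\ell$ random losses have accuracy loss $\tilde O(d/\ell+1/\sqrt\ell)$. Feldman [14] shows that the dependence on $d$ is necessary. Theorem 3 uses the decomposition of [13] and the construction of [14]. It shows that deliberate grouping removes the term $1/\sqrt\ell$, for all coalitions at once.

## III. Federated Learning Under Arbitrary Data Heterogeneity

### A. Federated Learning

Models lie in the closed Euclidean unit ball $\mathbb B\subset\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm and $\|f\|=\sup_{w\in\mathbb B}|f(w)|$. The symbol $c$ denotes a positive absolute constant, and $c_d$ a positive constant depending only on $d$. Both may change between occurrences.

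There are $K=Z\ell$ devices with equally large datasets. Device $k$ has local loss $F_k$. The loss of a set $s$ of devices and the global loss are
$$F_s=\frac1{|s|}\sum_{k\in s}F_k,\qquad F=\frac1K\sum_{k=1}^KF_k .$$
Fix a minimizer $w^*$ of $F$ on $\mathbb B$. As in [1], the accuracy loss of a model $w$ is $F(w)-F(w^*)$.

**Assumption 1:** Each $F_k:\mathbb R^d\to\mathbb R$ is convex and 1-Lipschitz, and $|F_k(0)|\le1$.

Other radii and Lipschitz constants follow by scaling. A loss given only on $\mathbb B$ extends to $\mathbb R^d$ as $\min_{a\in\mathbb B}\{F_k(a)+|w-a|\}$. We assume no smoothness and no similarity between devices.

**Definition 1 (Loss Divergence):** The loss divergence of a coalition $s$ is $\Delta(s)=\|F_s-F\|$.

Under pure label skew with class losses bounded by one, $\Delta(s)$ is at most the GEMD of $s$ relative to the pooled data. Unlike the GEMD, it also detects every other difference in the data that affects the loss.

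**Definition 2 ($\ell$-Partition):** An $\ell$-partition divides the devices into $Z$ coalitions of exactly $\ell$ members.

### B. Rounding Bound

A *family* is a tuple $\mathbf f=(f_1,\dots,f_n)$ of functions satisfying Assumption 1. Fix subgradients $g_k(w)\in\partial f_k(w)$ and define
$$\Phi(w)=w+\frac1n\sum_{k=1}^n g_k(w),\qquad T_a(w)=\big(f_k(a)+\langle g_k(a),w-a\rangle\big)_{k=1}^n .$$
The map $\Phi$ is Minty's parametrization [15] for the average loss. A similar device underlies Dudley's approximation of a single convex body [16]. We observe that this one map controls the linearization errors of all $n$ summands together.

**Lemma 1:** If $|\Phi(w)-\Phi(a)|\le h$, then $|\mathbf f(w)-T_a(w)|\le\sqrt n\,h^{3/2}$.

*Proof:* See Appendix A. □

The set $\Phi(\mathbb B)$ lies in a ball of radius 2, however complicated the losses are. It can therefore be covered by about $h^{-d}$ cells of diameter $h$. With $n$ variables we can cancel the linear parts on about $n$ cells. This suggests $h\approx n^{-1/d}$ and an error of order $\sqrt n\,h^{3/2}=n^{1-\gamma}$. The next lemma makes this precise.

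**Lemma 2:** Let $n\ge2$ and $x\in[0,1]^n$, and let at most $4^d$ families of length $n$ be given. There is $x'\in[0,1]^n$ with $\sum_kx'_k=\sum_kx_k$ and at least $n/2$ coordinates in $\{0,1\}$ such that every given family satisfies
$$\Big\|\sum_k(x'_k-x_k)f_k\Big\|\le c\sqrt d\,n^{1-\gamma}.\tag{1}$$

*Proof:* See Appendix A. □

## IV. Coalition Formation in FL

### A. Loss Divergence

Define
$$\rho_d(\ell)=\begin{cases}\sqrt d\,\ell^{-\gamma},&d\ge4,\\ \log(2\ell)/\ell,&d=3,\\ 1/\ell,&d\le2.\end{cases}$$

**Theorem 1:** There is an absolute constant $c_0$ such that, under Assumption 1, some $\ell$-partition satisfies $\Delta(s)\le c_0\,\rho_d(\ell)$ for all its coalitions $s$.

*Proof:* See Appendix B. □

**Theorem 2:** Let $d,\ell\ge1$ and $Z\ge2$.

(i) There are losses satisfying Assumption 1 such that, for every set $s$ of at most $\ell$ devices and all real coefficients $\alpha_0$ and $\alpha_k$,
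$$\Big\|\alpha_0+\sum_{k\in s}\alpha_kF_k-F\Big\|\ge c_d\,\ell^{-\gamma}.$$

(ii) There are losses satisfying Assumption 1 for which every $\ell$-partition has a coalition with $\Delta(s)\ge1/(2\ell)$.

*Proof:* See Appendix C. □

Complementary coalitions therefore exist in every population. By comparison, if half of the devices have loss $w_1$ and half have loss $-w_1$, a random coalition has divergence of order $\ell^{-1/2}$. The losses in Theorem 2(i) are those of absolute-deviation regression. In fixed dimension, no convex Lipschitz model has a worse exponent than this one.

*Remark 1:* Theorem 1 holds for up to $4^d$ families simultaneously, because its proof uses the losses only through Lemma 2. It therefore extends to differences of two functions satisfying Assumption 1. After normalization, this includes the smooth Lipschitz nonconvex losses of [1], since $F_k+\beta|w|^2/2$ is convex when $F_k$ is $\beta$-smooth.

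### B. Model Accuracy

The gain $\ell^{-3/(2d)}$ in Theorem 1 is substantial only when $\ell$ is exponential in $d$. Accuracy improves much sooner.

**Theorem 3:** (i) Under Assumption 1, some $\ell$-partition satisfies
$$F(w)-F(w^*)\le2\big(F_s(w)-F_s(w^*)\big)+c\,\frac d\ell\tag{2}$$
for all its coalitions $s$ and all $w\in\mathbb B$. In particular, every minimizer of every $F_s$ on $\mathbb B$ has accuracy loss at most $cd/\ell$.

(ii) For all $d,\ell\ge1$ and $Z\ge2$, there are losses satisfying Assumption 1 such that, in every $\ell$-partition, some coalition has a minimizer with accuracy loss at least $\min\{1,d/\ell\}/192$.

*Proof:* See Appendix D. □

The partition in (i) may differ from that of Theorem 1. It improves on the sampling rate of [13] once $\ell\gg d^2$.

Now consider $M$ rounds of federated averaging, started in $\mathbb B$. In each round the server selects a nonempty set of coalitions by an arbitrary rule. Each selected coalition $s$ starts from the global model and takes $T$ projected subgradient steps on $F_s$ with step size $\eta$. The server then averages the results. Let $\bar w$ be the average of the points where subgradients were evaluated, taken uniformly within each round and then over the rounds.

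**Corollary 1:** For the partition of Theorem 3(i) and $\eta=2/\sqrt{MT}$,
$$F(\bar w)-F(w^*)\le\frac4{\sqrt{MT}}+c\,\frac d\ell .$$

*Proof:* See Appendix D. □

The first term is the rate of centralized subgradient descent. Heterogeneity, local steps, and biased selection together cost only the second term.

## V. Devices' Coalition Formation Game

We adapt the game of [1] by replacing the GEMD with the loss divergence and fixing the coalition size. Fixing the size also fixes each device's privacy loss.

**Game 1:**

- *Players:* the $K$ devices.
- *Outcomes:* the $\ell$-partitions. The server selects the $S$ coalitions of smallest divergence, breaking ties arbitrarily.
- *Payoffs:* a member of a selected coalition $s$ receives a positive payoff that strictly decreases with $\Delta(s)$. Other devices receive zero.

A single device cannot move without changing coalition sizes. We therefore use core stability instead of the Nash stability of [1].

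**Definition 3 (Core Stable Partition):** A set $s$ of $\ell$ devices *blocks* a partition if $\Delta(s)$ is smaller than both the $S$-th smallest divergence in the partition and the divergence of each member's current coalition. A partition is core stable if no set blocks it.

**Theorem 4:** A core stable partition exists. Under Assumption 1, if $1\le S\le Z/3$, then every selected coalition in every core stable partition satisfies $\Delta(s)\le2c_0\,\rho_d(\ell)$.

*Proof:* See Appendix E. □

## VI. Server's Optimal Weighted Selection

Suppose now that the server may select $\ell$ individual devices and choose their aggregation weights. The global loss may also have arbitrary weights, so dataset sizes need not be equal.

**Theorem 5:** Under Assumption 1, for all $d,\ell,K\ge1$ and every probability vector $\pi\in\mathbb R^K$, there is a probability vector $\pi'$ with at most $\ell$ nonzero entries such that
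$$\Big\|\sum_k(\pi'_k-\pi_k)F_k\Big\|\le c\sqrt d\,\ell^{-\gamma}.$$
One vector $\pi'$ can serve up to $4^d$ families simultaneously.

*Proof:* See Appendix F. □

By Theorem 2(i), this order in $\ell$ is optimal in every fixed dimension, including $d\le3$. Applying the theorem to support functions gives a geometric statement.

**Corollary 2:** Let $A=A_1+\dots+A_K$, where the $A_k\subset\mathbb R^{d+1}$ are compact convex sets containing the origin. For every $\ell\ge1$ there are $t_k\ge0$, at most $\ell$ of them nonzero, such that the Hausdorff distance between $A$ and $\sum_kt_kA_k$ is at most
$$c\,d^2\,\ell^{-\gamma}\operatorname{diam}A .$$
Consequently, for $0<\epsilon<1$, any finite sum of norms on $\mathbb R^{d+1}$ is approximated within a factor $1\pm\epsilon$ by a nonnegative combination of at most $c_d\,\epsilon^{-2d/(d+3)}$ of them.

*Proof:* See Appendix F. □

When the $A_k$ are segments, this recovers the optimal rate of [8], [9]. By [7], the exponent cannot be improved.

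## VII. Conclusion

The benefit of complementary coalitions does not depend on label structure. For convex Lipschitz losses, we found the optimal exponent for reproducing the global loss and the optimal order of the accuracy loss. Our results are existence statements that use knowledge of the local losses, so forming these coalitions efficiently and privately remains open. The logarithm in Theorem 1 for $d=3$ is also unresolved.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Put $u=w-a$ and $v=\frac1n\sum_k(g_k(w)-g_k(a))$, so that $|u+v|\le h$. Let $r=\mathbf f(w)-T_a(w)$. The subgradient inequalities at $a$ and at $w$ give
$$0\le r_k\le\langle g_k(w)-g_k(a),u\rangle .$$
Summing over $k$ shows that $\langle u,v\rangle\ge0$. Hence $|u|\le|u+v|\le h$, and so $r_k\le2h$. Moreover,
$$\sum_kr_k\le n\langle u,v\rangle\le n|u+v|^2/4\le nh^2/4 .$$
Therefore $|r|^2\le(\max_kr_k)\sum_kr_k\le nh^3/2$. □

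We use the partial coloring theorem of Lovett and Meka [17] in the following form.

**Fact 1:** Let $x\in[0,1]^n$. Let $v_i\in\mathbb R^n$ and $\lambda_i\ge0$ be countably many vectors and thresholds with $\sum_ie^{-\lambda_i^2/16}\le n/16$. Then some $x'\in[0,1]^n$ has at least $n/2$ coordinates in $\{0,1\}$ and satisfies $|\langle x'-x,v_i\rangle|\le\lambda_i|v_i|$ for all $i$.

The statement in [17] has finitely many constraints, with coordinates within any prescribed $\delta>0$ of the endpoints. The form above follows by compactness. We also use the volume bound: any subset of a $d$-dimensional ball of radius $R$ has an $r$-net with at most $(1+2R/r)^d$ points.

*Proof of Lemma 2.* If $n<64$, transfer mass between fractional coordinates until at most one remains. The error is at most $2n<128$, while $n^{1-\gamma}\ge1/64$, so (1) holds. Assume $n\ge64$, and set
$$h_0=6144\,n^{-1/d},\qquad h_j=2^{-j}h_0 .$$

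*Step 1: Cells.* For each family we build nested partitions of $\mathbb B$ into nonempty cells. The image under $\Phi$ of each level-$j$ cell will lie in a ball of diameter $h_j$. Note that $\Phi(\mathbb B)\subset2\mathbb B$.

If $h_0\le4$, cover $2\mathbb B$ by at most $(12/h_0)^d=512^{-d}n$ balls of diameter $h_0$. Their preimages, made disjoint, form level 0. If $h_0>4$, level 0 is the single cell $\mathbb B$.

In both cases, split each cell into at most $5^d$ children by covering its ball with balls of half the diameter. Over all families, level $j$ has at most $4^d5^{dj}n$ cells.

For each cell $Q$, choose $a\in Q$ and put $T_Q=T_a$. The one exception is level 0 when $h_0>4$, where we put $T_Q=0$. Every level-$j$ cell then satisfies
$$|\mathbf f(w)-T_Q(w)|\le\sqrt n\,h_j^{3/2}\qquad(w\in Q).\tag{3}$$
This follows from Lemma 1, or from $|\mathbf f(w)|\le2\sqrt n$ in the exceptional case.

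*Step 2: Constraints.* Write $\xi=x'-x$. We impose three kinds of constraints.

(a) We require $\sum_k\xi_k=0$. This contributes $1\le n/64$ to the sum in Fact 1.

(b) For each level-0 cell $Q$, we require $\xi$ to be orthogonal to the image of the affine map $T_Q$. If $h_0>4$, this requires nothing. Otherwise it takes at most $d+1$ constraints per cell, and the total contribution is at most $4^d(d+1)512^{-d}n\le n/64$.

(c) Let $Q$ have level $j\ge1$ and parent $Q'$. The image of the affine map $T_Q-T_{Q'}$ spans a subspace $V_Q\subset\mathbb R^n$ of dimension at most $d+1$. Take a $\frac12$-net of its unit sphere with at most $5^{d+1}$ points, and require $|\langle\xi,v\rangle|\le16\sqrt{dj}$ at each of them. This implies
$$|\langle\xi,v\rangle|\le32\sqrt{dj}\,|v|\qquad(v\in V_Q).\tag{4}$$
Level $j$ has at most $4^d5^{dj}5^{d+1}n\le500^{dj}n$ such constraints. Their total contribution is at most $n\sum_{j\ge1}(500e^{-16})^{dj}\le n/64$.

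The three contributions add up to less than $n/16$, so Fact 1 provides $x'$.

*Step 3: Chaining.* Fix a family and $w\in\mathbb B$, and let $Q_j$ be the level-$j$ cell containing $w$. By (3),
$$\mathbf f(w)=T_{Q_0}(w)+\sum_{j\ge1}(T_{Q_j}-T_{Q_{j-1}})(w).$$
The first term is orthogonal to $\xi$. The $j$-th summand lies in $V_{Q_j}$ and has norm at most $2\sqrt n\,h_{j-1}^{3/2}$. Hence (4) gives
$$|\langle\xi,\mathbf f(w)\rangle|\le64\sqrt{dn}\,h_0^{3/2}\sum_{j\ge1}\sqrt j\,2^{-3(j-1)/2}\le c\sqrt d\,n^{1-\gamma}.\qquad\square$$

## Appendix B: Proof of Theorem 1

We split recursively, as in [18]. A set $U$ of $m=Z'\ell$ devices with $Z'\ge2$ is split into parts of sizes $\theta m$ and $(1-\theta)m$, where
$$\theta=\lfloor Z'/2\rfloor/Z'\in[1/3,1/2].$$
If $y\in\{0,1\}^U$ indicates the first part, then each of the two parts $U'$ satisfies
$$F_{U'}-F_U=\pm\frac1{|U'|}\sum_{k\in U}(y_k-\theta)F_k,\qquad|U'|\ge m/3 .\tag{5}$$
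The $i$-th ancestor of a final coalition has at least $(3/2)^i\ell$ devices.

To choose $y$, start from $x=(\theta,\dots,\theta)$ and repeatedly apply Lemma 2 to the fractional coordinates. The coordinate sum remains the integer $\theta m$, so there is never exactly one fractional coordinate. The process therefore ends at an indicator vector $y$ with sum $\theta m$.

Let $n_0=m,n_1,\dots$ be the numbers of fractional coordinates in the successive applications. Then $n_{i+1}\le n_i/2$ and $n_i\ge2$. The total error is at most $c\sqrt d\sum_in_i^{1-\gamma}$, and we bound this sum in three cases.

- If $d\ge4$, then $1-\gamma\ge1/8$, and the sum is at most $c\,m^{1-\gamma}$.
- If $d=3$, then $\gamma=1$, and the sum is at most $\log_2m$.
- If $d\le2$, then $1-\gamma\le-1/4$, and the sum is at most $c$.

By (5), $\|F_{U'}-F_U\|\le c\rho_d(m)$. In all three cases, $\rho_d(m)\le c\sqrt{\ell/m}\,\rho_d(\ell)$ for $m\ge\ell$. Adding the errors over the ancestors of a coalition $s$ gives
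$$\Delta(s)\le c\rho_d(\ell)\sum_{i\ge1}(2/3)^{i/2}\le c_0\rho_d(\ell).\qquad\square$$

## Appendix C: Proof of Theorem 2

(i) The exponent is the one in [7]. We give a direct proof through nearly orthogonal ridge functions, an idea used in [19].

Write $w=(u,t)\in\mathbb R^{d-1}\times\mathbb R$. For $a\in\mathbb R^d$ with $|a|\le1/8$, let
$$f_a(u,t)=\tfrac12\big|t-\langle a,(u,1)\rangle\big| .$$
These functions satisfy Assumption 1.

Fix a nonzero smooth function $\phi$ supported in $[-1,1]$, and let $\psi=\phi^{(d)}$. Fix a smooth probability density $\chi$ supported in $\{|u|\le1/2\}$. If $d=1$, omit $u$ and $\chi$. For $0<h\le1/8$ and $|u|,|t|\le1/2$, define
$$(\mathcal Lf)(u,t)=\int f(u,t-hy)\,\psi''(y)\,dy .$$
Only values of $f$ in $\mathbb B$ are used, so $|\mathcal Lf|\le c_d\|f\|$. The operator annihilates constants. Two integrations by parts give
$$(\mathcal Lf_a)(u,t)=h\,\psi\Big(\frac{t-\langle a,(u,1)\rangle}{h}\Big).$$
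The right side vanishes for $|t|\ge1/2$. Thus, under the probability measure $\chi(u)\,du\,dt$ on $\{|u|,|t|\le1/2\}$,
$$\langle\mathcal Lf_a,\mathcal Lf_b\rangle=h^3\,\Gamma\Big(\frac{a-b}h\Big),\qquad\Gamma(\zeta)=\int\chi(u)\,\Psi\big(\langle\zeta,(u,1)\rangle\big)\,du,$$
where $\Psi(x)=\int\psi(y)\psi(x+y)\,dy$. We have $\Gamma(0)=\int\psi^2>0$. Also, $\Psi$ is the $2d$-th derivative of a smooth function supported in $[-2,2]$.

We claim that $|\Gamma(\zeta)|\le c_d|\zeta|^{-2d}$ for $|\zeta|\ge8$. Write $\zeta=(\zeta',\zeta_d)$.

- If $|\zeta'|\le|\zeta_d|$, the argument of $\Psi$ has absolute value at least $|\zeta_d|/2>2$, so $\Gamma(\zeta)=0$.
- Otherwise $|\zeta'|\ge|\zeta|/\sqrt2$, and $2d$ integrations by parts in the direction of $\zeta'$ give the bound.

The series $\sum_{q\in\mathbb Z^d\setminus\{0\}}|q|^{-2d}$ converges. We can therefore fix $\Lambda\ge8$, depending only on $d$, such that $\sum_{q\ne0}|\Gamma(\Lambda q)|\le\Gamma(0)/2$.

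Choose $h=c_d\ell^{-1/d}\le1/8$ with a constant so small that $\Lambda h\mathbb Z^d$ contains $2\ell$ points $a_1,\dots,a_{2\ell}$ of norm at most $1/8$. By diagonal dominance, the Gram matrix of the functions $\mathcal Lf_{a_j}$ has smallest eigenvalue at least $h^3\Gamma(0)/2$. Hence, for all $\alpha_0\in\mathbb R$ and $\beta\in\mathbb R^{2\ell}$,
$$\Big\|\alpha_0+\sum_j\beta_jf_{a_j}\Big\|\ge c_d\,h^{3/2}|\beta| .\tag{6}$$

Distribute these $2\ell$ losses as evenly as possible among the $K\ge2\ell$ devices. Each has weight at least $1/(4\ell)$ in $F$. A set of at most $\ell$ devices misses at least $\ell$ of them. The function in Theorem 2(i) therefore has the form (6) with $|\beta|\ge1/(4\sqrt\ell)$, and its norm is at least $c_d\,\ell^{-1/2-3/(2d)}$.

(ii) Give one device the loss $w_1$ and all others the loss zero. The coalition containing that device has divergence $1/\ell-1/K\ge1/(2\ell)$. □

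## Appendix D: Proofs of Theorem 3 and Corollary 1

We use the Gram–Schmidt walk of Bansal, Dadush, Garg, and Lovett [20].

**Fact 2:** Given vectors $v_k$ of norm at most one and $x\in[0,1]^m$, there is a random $y\in\{0,1\}^m$ such that $Y=\sum_k(y_k-x_k)v_k$ satisfies $\mathbb Ee^{\langle b,Y\rangle}\le e^{c|b|^2}$ for every vector $b$.

*Proof of Theorem 3(i).* By optimality of $w^*$ and the subdifferential sum rule, there are $g_k\in\partial F_k(w^*)$ whose mean $g$ satisfies $\langle g,w-w^*\rangle\ge0$ on $\mathbb B$. Put
$$r_k(w)=F_k(w)-F_k(w^*)-\langle g_k,w-w^*\rangle .$$
Each $r_k$ is nonnegative and 2-Lipschitz, vanishes at $w^*$, and is at most 4 on $\mathbb B$. Let $g_U$ and $R_U$ be the averages of $g_k$ and $r_k$ over a set $U$, and let $R$ be the average of all $r_k$. Set $\tau=Bd/\ell$, where the absolute constant $B\ge1$ is chosen below. Until then, no constant $c$ depends on $B$.

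We use the splitting tree of Appendix B. Consider a set $U$ of size $m$ with splitting fraction $\theta$. Apply Fact 2 to $x=(\theta,\dots,\theta)$ and the vectors $(e_k,g_k,1)/\sqrt3$, where the $e_k$ are the coordinate vectors of $\mathbb R^U$. This augmentation follows [21]. The vector $\xi=y-x$ is then subgaussian with an absolute constant, and
$$\mathbb E\Big|\sum_k\xi_kg_k\Big|\le c\sqrt d,\qquad\mathbb E\Big|\sum_k\xi_k\Big|\le c .\tag{7}$$

Let $\mathbf r=(r_k)_{k\in U}$ and $W_i=\{w\in\mathbb B:R_U(w)\le2^i\tau\}$ for $i\ge0$. For $w,w'\in W_i$, the vector $\mathbf r(w)-\mathbf r(w')$ has maximum norm at most $2|w-w'|$ and $\ell_1$ norm at most $2m2^i\tau$. Hence
$$|\mathbf r(w)-\mathbf r(w')|\le2\sqrt{m2^i\tau}\;|w-w'|^{1/2}.$$
The set $W_i$ contains $w^*$, where $\mathbf r$ vanishes. Dudley's entropy inequality [22, Sec. 8.1] and the volume bound give
$$\mathbb E\sup_{w\in W_i}|\langle\xi,\mathbf r(w)\rangle|\le c\sqrt{m2^i\tau}\int_0^{\sqrt2}\!\sqrt{d\log(1+2/\delta^2)}\,d\delta\le c\sqrt{dm2^i\tau}.$$
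If $i$ is the first index with $w\in W_i$, then $R_U(w)+\tau\ge2^{i-1}\tau$. Summing over $i$ yields
$$\mathbb E\sup_{w\in\mathbb B}\frac{|\langle\xi,\mathbf r(w)\rangle|}{R_U(w)+\tau}\le c\sqrt{dm/\tau}.\tag{8}$$

By Markov's inequality, some outcome makes all three quantities in (7) and (8) at most four times their bounds. Flip at most $c$ coordinates of this $y$ so that $\sum_ky_k=\theta m$. This changes the first quantity in (7) by at most $c$. It changes the supremum in (8) by at most $c/\tau$, which is at most $c\sqrt{dm/\tau}$ because $dm\tau\ge1$.

The identity (5) also holds for $g_k$ and $r_k$. So both parts $U'$ satisfy, on $\mathbb B$,
$$|g_{U'}-g_U|\le\frac{c\sqrt d}m,\qquad R_{U'}+\tau\ge\Big(1-c\sqrt{\frac\ell{Bm}}\Big)(R_U+\tau).$$
Along the ancestors of a coalition $s$, the terms $c\sqrt{\ell/(Bm)}$ have sum $O(B^{-1/2})$. Fix $B$ so that this sum is at most $1/2$. Then
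$$R_s+\tau\ge\tfrac12(R+\tau),\qquad|g_s-g|\le c\sqrt d/\ell .$$
Using $\langle g,w-w^*\rangle\ge0$, we conclude that
$$F_s(w)-F_s(w^*)=\langle g_s,w-w^*\rangle+R_s(w)\ge\tfrac12\big(\langle g,w-w^*\rangle+R(w)\big)-c\,\frac d\ell .$$
The expression in parentheses equals $F(w)-F(w^*)$, which proves (2). □

*Proof of Theorem 3(ii).* Let $p=\min\{\ell,\lceil d/16\rceil\}$. There are unit vectors $u_I$, indexed by the subsets $I\subset\{1,\dots,p\}$, with pairwise inner products at most $1/2$. For $d\le16$, two opposite vectors suffice. For $d>16$, take a maximal set with this property. The caps $\{v:\langle u,v\rangle>1/2\}$ around its points cover the sphere, and each has measure at most $e^{-d/8}$ [23, Lemma 2.2]. So the set has at least $e^{d/8}\ge2^p$ points.

Following [14], define
$$\phi_j(w)=\max_{I\ni j}\,\max\{0,\langle u_I,w\rangle-\tfrac12\},\qquad j=1,\dots,p.$$
These functions satisfy Assumption 1. The value $\phi_j(u_I)$ is $1/2$ if $j\in I$ and zero otherwise.

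Give each $\phi_j$ to $\lfloor Z/2\rfloor\ge Z/3$ devices, and give the zero loss to the rest. Then $F(w^*)=F(0)=0$. Each $\phi_j$ is absent from at least half of the coalitions. Hence, for some coalition $s$, the set $I$ of absent indices has $|I|\ge p/2$. The point $u_I$ minimizes $F_s$, but
$$F(u_I)\ge\frac p2\cdot\frac Z3\cdot\frac1{2K}=\frac p{12\ell}\ge\frac{\min\{1,d/\ell\}}{192}.\qquad\square$$

*Proof of Corollary 1.* A projected subgradient step from $w$ to $w^+$ satisfies
$$|w^+-w^*|^2\le|w-w^*|^2-2\eta\big(F_s(w)-F_s(w^*)\big)+\eta^2 .$$
Sum this over the $T$ steps of a round and average over the selected coalitions. By convexity, aggregation does not increase the mean squared distance to $w^*$, so the inequalities telescope over the rounds. The initial squared distance is at most 4. The average of $F_s(w)-F_s(w^*)$, with the weights defining $\bar w$, is therefore at most
$$\frac2{\eta MT}+\frac\eta2=\frac2{\sqrt{MT}}.$$
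Apply (2) to each term, and then Jensen's inequality to $F$. □

## Appendix E: Proof of Theorem 4

Existence follows from the greedy argument of [24]. Repeatedly remove a set of $\ell$ remaining devices with the smallest divergence. Given any set $s$ of $\ell$ devices, consider the first removed coalition that meets $s$. All of $s$ was available at that step, so this coalition has divergence at most $\Delta(s)$. Thus $s$ does not block.

Now take any core stable partition, ordered so that $\Delta(s_1)\le\dots\le\Delta(s_Z)$. Let $U=s_S\cup\dots\cup s_Z$. Since $\sum_z(F_{s_z}-F)=0$ and $S\le Z/3$,
$$\|F_U-F\|\le\frac{S-1}{Z-S+1}\,\Delta(s_S)\le\frac{\Delta(s_S)}2 .$$
Theorem 1, applied to the population $U$, gives a set $s\subset U$ of $\ell$ devices with
$$\Delta(s)\le c_0\rho_d(\ell)+\Delta(s_S)/2 .$$
Every member of $s$ currently belongs to a coalition with divergence at least $\Delta(s_S)$. Since $s$ does not block, $\Delta(s)\ge\Delta(s_S)$. Therefore $\Delta(s_S)\le2c_0\rho_d(\ell)$. □

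## Appendix F: Proofs of Theorem 5 and Corollary 2

*Proof of Theorem 5.* For $\ell=1$, any single device gives error at most 4. Let $\ell\ge2$, and suppose that the current vector $\pi$ has $m>\ell$ nonzero entries.

Its $n=\lceil m/2\rceil\ge2$ smallest nonzero entries are each at most $2/m$. Apply Lemma 2 to these devices with $x_k=m\pi_k/8\le1/4$. The vector $x'$ has at least $n/2$ integral coordinates and sum at most $n/4$. So at least $n/4\ge m/8$ of its coordinates are zero.

Replace these $n$ weights by $8x'_k/m$. The result is a probability vector with at most $7m/8$ nonzero entries. For each family, the weighted sum changes by at most
$$\frac8m\,c\sqrt d\,n^{1-\gamma}\le c\sqrt d\,m^{-\gamma}.$$
Repeat until at most $\ell$ entries are nonzero. The successive values of $m$ exceed $\ell$ and decrease geometrically. Since $\gamma>1/2$, the errors sum to at most $c\sqrt d\,\ell^{-\gamma}$. □

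*Proof of Corollary 2.* Discard the summands equal to $\{0\}$. Let $\sigma_k(v)=\max_{x\in A_k}\langle x,v\rangle$ be the support function of $A_k$. Put $b_k=\max_{x\in A_k}|x|$ and $b=\sum_kb_k$. Since $0\in A_k$,
$$b_k\le\sum_{i=1}^{d+1}\big(\sigma_k(e_i)+\sigma_k(-e_i)\big).$$
Support functions add under Minkowski sums, so $b\le(d+1)\operatorname{diam}A$.

For each of the $2(d+1)\le4^d$ vectors $e=\pm e_i$, identify $e^\perp$ with $\mathbb R^d$ and define
$$f_k^e(w)=\frac{\sigma_k(e+\sqrt d\,w)}{\sqrt d\,b_k}.$$
These families satisfy Assumption 1. Apply Theorem 5 to all of them with $\pi_k=b_k/b$, and set $t_k=\pi'_k/\pi_k$.

The points $e+\sqrt d\,w$ with $w\in\mathbb B$ cover the boundary of the cube $[-1,1]^{d+1}$. On that boundary,
$$\Big|\sum_k(t_k-1)\sigma_k\Big|\le c\,d\,b\,\ell^{-\gamma}.$$
By homogeneity, the same bound holds on the unit sphere. The maximum of the left side over the sphere is the Hausdorff distance, which proves the first claim.

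Each norm is the support function of its dual unit ball $A_k$. By John's theorem [23], we may choose coordinates in which $A$ contains the Euclidean unit ball and has diameter at most $2\sqrt{d+1}$. The first claim then gives relative error at most $c_d\,\ell^{-\gamma}$. Since $1/\gamma=2d/(d+3)$, the second claim follows. □

## References

[1] N. Zhang, Q. Ma, W. Mao, and X. Chen, "Coalitional FL: Coalition formation and selection in federated learning with heterogeneous data," *IEEE Trans. Mobile Comput.*, 2024, doi: 10.1109/TMC.2024.3375325.

[2] Y. Zhao, M. Li, L. Lai, N. Suda, D. Civin, and V. Chandra, "Federated learning with non-IID data," 2018, *arXiv:1806.00582*.

[3] A. Bellet, A.-M. Kermarrec, and E. Lavoie, "D-Cliques: Compensating for data heterogeneity with topology in decentralized federated learning," in *Proc. SRDS*, 2022.

[4] J. Wang, S. Wang, R.-R. Chen, and M. Ji, "Demystifying why local aggregation helps: Convergence analysis of hierarchical SGD," in *Proc. AAAI*, 2022.

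[5] K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov, and L. Wang, "What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity," 2026, *arXiv:2607.14731*.

[6] C. Hasan, "Stable and budget-feasible coalition formation for clustered federated learning: A hedonic potential-game approach," 2026, *arXiv:2607.26788*.

[7] J. Bourgain, J. Lindenstrauss, and V. Milman, "Approximation of zonoids by zonotopes," *Acta Math.*, vol. 162, 1989.

[8] J. Matoušek, "Improved upper bounds for approximation by zonotopes," *Acta Math.*, vol. 177, 1996.

[9] J. W. Siegel, "Optimal approximation of zonoids and uniform approximation by shallow neural networks," 2023, *arXiv:2307.15285*.

[10] Y. Li, H. Lin, and D. P. Woodruff, "The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines," in *Proc. SODA*, 2023.

[11] Z. Karnin and E. Liberty, "Discrepancy, coresets, and sketches in machine learning," in *Proc. COLT*, 2019.

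[12] A. Jambulapati, J. R. Lee, Y. P. Liu, and A. Sidford, "Sparsifying sums of norms," in *Proc. FOCS*, 2023.

[13] D. Carmon, R. Livni, and A. Yehudayoff, "The sample complexity of ERMs in stochastic convex optimization," in *Proc. AISTATS*, 2024.

[14] V. Feldman, "Generalization of ERM in stochastic convex optimization: The dimension strikes back," in *Proc. NeurIPS*, 2016.

[15] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Math. J.*, vol. 29, 1962.

[16] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, vol. 10, 1974.

[17] S. Lovett and R. Meka, "Constructive discrepancy minimization by walking on the edges," *SIAM J. Comput.*, vol. 44, 2015.

[18] I. Bárány and B. Doerr, "Balanced partitions of vector sequences," *Linear Algebra Appl.*, vol. 414, 2006.

[19] J. W. Siegel and J. Xu, "Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks," *Found. Comput. Math.*, vol. 24, 2024.

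[20] N. Bansal, D. Dadush, S. Garg, and S. Lovett, "The Gram–Schmidt walk: A cure for the Banaszczyk blues," in *Proc. STOC*, 2018.

[21] C. Harshaw, F. Sävje, D. A. Spielman, and P. Zhang, "Balancing covariates in randomized experiments with the Gram–Schmidt walk design," *J. Amer. Statist. Assoc.*, vol. 119, 2024.

[22] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[23] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*. Cambridge Univ. Press, 1997.

[24] J. Farrell and S. Scotchmer, "Partnerships," *Quart. J. Econ.*, vol. 103, 1988.
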